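# Lower Bounds for Greedy and Cyclic Smooth Message Passing in Entropy-Regularized MAP Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smooth message passing finds the most likely configuration of a discrete graphical model by solving an entropy-regularized linear program (LP) and rounding. Lee, Pacchiano and Jordan proved that its edge-based form meets all constraints to within $\epsilon$ after $O(S/\epsilon^2)$ greedy updates or $O(SD/\epsilon^2)$ cyclic sweeps. Here $D$ is the maximum degree and $S$ measures the scaled costs. We show that both bounds are optimal up to absolute constants, jointly in $S$, $D$ and $\epsilon$, even when the LP has a unique optimum and it is integral. With $d\le1/\epsilon$ labels, the worst case of the greedy rule is $\Theta(dS/\epsilon)$, and no update order beats this by more than a logarithmic factor. We also show that the greedy rule, despite its better guarantee, can be exponentially slower than the cyclic one. On a ferromagnetic Ising model consisting of two paths, it needs exponentially many updates for every choice of the regularization constant.

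## 1 INTRODUCTION

Maximum a posteriori (MAP) inference asks for the most probable labeling of a graphical model. The problem is NP-hard, so it is commonly relaxed to an LP over the local polytope (Wainwright and Jordan, 2008). Adding an entropy term with weight $1/\eta$ makes the dual smooth. The regularized LP can then be solved by repairing one marginalization constraint at a time.

Lee et al. (2020a) analyzed this scheme under the name *edge-based message passing* (EMP). EMP-greedy repairs the most violated constraint, and EMP-cyclic sweeps over the edges in a fixed order. Their Theorem 2 bounds the number of iterations until every violation is below $\epsilon$ in $l_1$ distance, and their guarantee for exact recovery rests on it.

Three features of that theorem look improvable. The rate is $1/\epsilon^2$, whereas the analogous rate for the Sinkhorn algorithm has been lowered to $1/\epsilon$. The cyclic bound has a degree factor that comes from a triangle inequality. Finally, both bounds are linear in $S$, which grows linearly with $\eta$ and with the costs.

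We show that all three features are necessary. The table lists the bounds up to absolute constants. The parameter ranges appear in the theorems.

| | Lee et al. (2020a) | Upper bound (Prop. 1) | Lower bound (Thms. 1, 3) |
|---|---|---|---|
| Greedy updates | $S/\epsilon^2$ | $\frac S\epsilon\min\{d,\frac1\epsilon\}$ | $\frac S\epsilon\min\{d,\frac1\epsilon\}$ |
| Cyclic sweeps | $SD/\epsilon^2$ | $\frac{SD}\epsilon\min\{d,\frac1\epsilon\}$ | $\frac S\epsilon\min\{d,\frac D\epsilon\}$ |

The greedy bounds match. The cyclic bounds match when $d\ge D/\epsilon$, and also when the degree is bounded.

These bounds favor the greedy rule, but on individual models the ranking can be reversed. Theorem 2 gives an Ising model with $n+2$ vertices and $O(n)$-bit costs on which EMP-greedy needs $2^n/12$ updates to round correctly, whatever $\eta$ is used. EMP-cyclic needs $O(n^2\log n)$ sweeps on the same model.

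## 2 RELATED WORK

EMP is a smoothed form of max-sum diffusion (Werner, 2007) and is close to the inner loop of Ravikumar et al. (2010). Meshi et al. (2012) proved $O(1/t)$ rates in dual value for greedy and randomized smooth updates. Lee et al. (2020b) analyzed randomized and accelerated variants, and Voráček and Werner (2024) proved that the unsmoothed iterates converge. These rates are all upper bounds.

For matrix scaling, Dvurechensky et al. (2018) and Lin et al. (2019) improved the $1/\epsilon^2$ analysis of Altschuler et al. (2017) to $1/\epsilon$. Peyré (2026) treats general two-block Bregman projections. Our Proposition 1 adapts the two-phase argument of Dvurechensky et al. Lower bounds for the Sinkhorn algorithm appear in Kalantari and Khachiyan (1993) and He (2026).

For quadratics, Sun and Ye (2021) showed that cyclic coordinate descent can lose a factor quadratic in the dimension. Our Proposition 2 is an example in the same spirit. Nutini et al. (2015) showed that greedy selection has better worst-case rates than random selection on strongly convex problems.

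Our main cyclic construction borrows three ideas. The first is to encode repeated halving in the local polytope with three labels (Průša and Werner, 2015). The second is that cyclic projections onto inconsistent constraints can have periodic orbits (Gubin et al., 1967). The third is a standard shadowing argument (Pilyugin, 1999). We know of no earlier lower bound matching either rate of Lee et al. (2020a), and of no exponential lower bound for EMP-greedy on a binary model.

## 3 BACKGROUND

The constants $c,K,\epsilon_0>0$, and those hidden in $O,\Omega,\Theta$, are absolute unless stated otherwise. Logarithms are natural, and arithmetic is exact.

### 3.1 Pairwise Models

A model consists of a simple graph without isolated vertices, $d$ labels per vertex, and finite costs $C_i(x)$ and $C_e(x,y)$. A MAP assignment is a labeling of minimum total cost. The LP relaxation minimizes $\langle C,\mu\rangle$ over distributions $\mu_i$ and $\mu_e$, subject to $\mu_{e\to i}=\mu_i$ for $i\in e$. Here $\mu_{e\to i}$ is the marginal of $\mu_e$ on $i$.

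We call a model *tight* if this LP has a unique optimum and that optimum is integral. A forest with a unique MAP assignment is tight (Wainwright and Jordan, 2008). *Rounding* gives each vertex its most probable label under $\mu_i$.

### 3.2 Smooth Message Passing

A *site* $\alpha$ is a vertex or an edge. A *link* is a pair $k=(e,i)$ with $i\in e$. Each link carries a message $\lambda_k\in\mathbb R^d$, initially zero. The messages determine distributions $\mu_\alpha\propto e^{-\theta_\alpha}$, where
$$
\theta_i(x)=\eta C_i(x)-\sum_{e\ni i}\lambda_{e,i}(x),\qquad
\theta_e(x,y)=\eta C_e(x,y)+\lambda_{e,i}(x)+\lambda_{e,j}(y).
$$
The *violation* of link $k$ is $v_k=\|\mu_{e\to i}-\mu_i\|_1$. An *update* at $k$ is
$$
\lambda_k(x)\leftarrow\lambda_k(x)+\tfrac12\Big[\theta_i(x)+\log\sum_y e^{-\theta_e(x,y)}\Big].\tag{1}
$$
It replaces both $\mu_i$ and $\mu_{e\to i}$ by their normalized geometric mean. This is the consistency projection of Lee et al. (2020a) followed by their normalization.

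An iteration of EMP-greedy updates a link of largest violation. An iteration of EMP-cyclic, called a *sweep*, visits the edges in a fixed order and updates both links of each. Both algorithms stop if all violations are below $\epsilon$ at the start of an iteration.

Let $F_\alpha$ be the average of the entries of $-\log\mu_\alpha$, and let $F(\lambda)=\sum_\alpha F_\alpha\ge0$. Up to an additive constant, $F=\sum_\alpha\log\sum e^{-\theta_\alpha}$. Hence $F$ is convex and $\partial F/\partial\lambda_{e,i}=\mu_i-\mu_{e\to i}$. Define
$$
S=F(0)=\sum_\alpha\Big[\log\sum e^{-\eta C_\alpha}+\eta\,\mathrm{mean}(C_\alpha)\Big].
$$
Let $D$ bound the degree. Put $\Gamma=1$ for EMP-greedy and $\Gamma=D+1$ for EMP-cyclic.

**Lemma 1** (Lee et al., 2020a, proof of Theorem 2). *An iteration that starts with largest violation $v$ lowers $F$ by at least $v^2/(4\Gamma)$. Hence EMP stops within $\lceil4\Gamma S/\epsilon^2\rceil$ iterations.*

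Their theorem is stated with $\min\{S,\|\eta C/d+e^{-\eta C}\|_1\}$ in place of $S$, but this minimum always equals $S$. To see this, put $Z=\sum e^{-\eta C_\alpha}$ and $a=\eta\,\mathrm{mean}(C_\alpha)$. A vertex contributes at least $Z+a\ge\log Z+a$ to the norm. An edge contributes at least $Z+da\ge\log Z+a$, because $Z-\log Z\ge Z/2\ge d^2e^{-a}/2\ge-(d-1)a$.

## 4 THE NUMBER OF LABELS

We first show that Lemma 1 can be improved when there are few labels. This identifies the bound that the examples must match.

**Proposition 1.** *EMP stops within $16\Gamma dS/\epsilon+1$ iterations.*

*Proof.* Let $\lambda$ and $\lambda'$ both satisfy $F\le S$. Up to an additive constant, $(\lambda-\lambda')_{e,i}(x)$ is the average over $y$ of $\log\mu'_e(x,y)-\log\mu_e(x,y)$. Each row average of $-\log\mu_e$ lies in $[0,dF_e]$. So the entries of $(\lambda-\lambda')_{e,i}$ lie in an interval of length $d(F_e+F'_e)$. These lengths sum to at most $4dS$ over all links.

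Each block of $\nabla F$ sums to zero, so convexity gives
$$
F(\lambda)-F(\lambda')\le2dS\max_kv_k.
$$
Let $G_t=F-\inf F$ after $t$ iterations. Lemma 1 now gives $G_{t+1}\le G_t-G_t^2/(16\Gamma d^2S^2)$, and therefore $G_t\le16\Gamma d^2S^2/t$. Take $t=\lceil8\Gamma dS/\epsilon\rceil$. By Lemma 1 again, at most $4\Gamma G_t/\epsilon^2\le8\Gamma dS/\epsilon$ iterations remain. ∎

## 5 GREEDY MESSAGE PASSING

Our first result matches Lemma 1 and Proposition 1. It also limits what any other update order can achieve.

**Theorem 1.** *Let $\epsilon\le\epsilon_0$, $2\le d\le2^{1/\epsilon}$ and $s\ge K\epsilon^{-2}\log(d/\epsilon)$. There are a tight $d$-label model on a disjoint union of paths and a value of $\eta$, with $S\le s$, for which the following holds. Let $T$ be the number of updates until either all violations are below $\epsilon$ or rounding returns the MAP assignment.*

*(a) For EMP-greedy, and for every rule that updates only links with violation at least $\epsilon$,*
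$$T\ge c\,\frac s\epsilon\min\Big\{d,\frac1\epsilon\Big\}.$$

*(b) For every sequence of updates, $T$ is at least this bound divided by $\log(d/\epsilon)$.*

The second result shows that no tuning makes EMP-greedy a polynomial-time algorithm, even on forests with two labels.

**Theorem 2.** *For each $n\ge6$ there is a tight ferromagnetic Ising model on two paths, with $n+2$ vertices and integer costs in $[0,8\cdot4^n]$, such that:*

*(a) For every $\eta>0$, every tolerance and every way of breaking ties, no iterate of EMP-greedy rounds to the MAP assignment before $2^n/12$ updates have been made.*

*(b) For every $\eta\ge54$, the cyclic iterates round to the MAP assignment after $O(n^2\log n)$ sweeps.*

### 5.1 The Chain

Both theorems use a model $P(n,d)$ on the path with vertices $1,\dots,n$, where $n\ge2$. Number its $N=2n-1$ sites from left to right, so that link $j$ joins sites $j$ and $j+1$. The labels are $+$, $-$ and $d-2$ *spare* labels. The costs are as follows.

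- $C_1(-)=2$ and $C_n(+)=1$. A spare label costs $4/N$ at every vertex. All other vertex costs are zero.
- On an edge, the pairs $(+,+)$ and $(-,-)$ cost $0$. A pair of spare labels costs $4/N$. Every other pair costs $8$.

The all-plus labeling costs $1$ and every other labeling costs at least $2$, so the model is tight. The spare labels never carry appreciable mass. Their role is to lower the mean costs. Since at most $4d$ pairs on an edge cost $8$,
$$
S\le2N\log d+\eta\,(4+3/d+16N/d).\tag{2}
$$

For any sequence of updates, define the *profile* $x\in\mathbb R^N$ as follows. It starts at $(\eta,0,\dots,0,-\eta/2)$. An update at link $j$ replaces $x_j$ and $x_{j+1}$ by their average. The profile is always nonincreasing in $j$ and has sum $\eta/2$.

**Lemma 2.** *Let $\eta\ge10N\log(dN)$. At all times, each single-vertex marginal of site $j$ is within $N^{-10}$ in $l_1$ distance of the distribution with mass $(1\pm\tanh x_j)/2$ on the labels $\pm$.*

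Call the state *resolved* if $x_N\ge-1$. Call a run *selective* if every update made from an unresolved state is at a link with violation at least $1/(2N)$.

**Lemma 3.** *Let $\eta\ge10N\log(dN)$, and let $T$ be the number of updates until the state is first resolved.*

*(a) In an unresolved state, vertex $n$ rounds to $-$ and some violation is at least $1/N$.*

*(b) In a selective run, $T\ge\min\{\eta/(3\log6N),\,2^n/12\}$.*

*(c) In a selective run with $N\ge K$ and $\eta\le2^{N/4-1}$, we have $T\ge c\eta N^2$.*

*(d) In every run with $N\ge7$, we have $T\ge N^3/486$.*

*(e) After at least $N^2\log N$ sweeps, every vertex rounds to $+$.*

The proofs are in Appendix A. The idea behind (b) is that two neighboring sites which both strongly favor $+$ have almost no violation, however different their log-odds are. A selective run never averages them. As a result, the field at an endpoint is halved at each step along the path. Each update in the middle then moves only a small part of the total that must cross.

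### 5.2 Proofs of the Theorems

*Proof of Theorem 1.* Choose an odd $N\in[1/(2\epsilon),1/\epsilon]$ and put $\eta=10N\log(dN)$. If $\epsilon_0$ is small, then $\eta\le2^{N/4-1}$. By (2), one chain has
$$
S\le\eta(6+16N/d)\le S_1:=22\eta N/\min\{d,N\}.
$$
For a suitable $K$ we have $s\ge S_1$. Take $\lfloor s/S_1\rfloor\ge s/(2S_1)$ disjoint copies of the chain. Since $S$ is additive, the union has $S\le s$.

By Lemma 3(a), every copy must be resolved by time $T$. A rule as in (a) is selective on each copy, so it spends at least $c\eta N^2$ updates there. Any other sequence spends at least $N^3/486$ updates on each copy. Multiplying by the number of copies gives both claims. ∎

*Proof of Theorem 2.* Take the disjoint union of $P(2,2)$ and a copy of $P(n,2)$ whose costs are multiplied by $4^n$. The long path behaves like $P(n,2)$ with regularization constant $\eta'=4^n\eta$. Part (b) follows by applying Lemma 3(e) to both paths, since $54\ge30\log6$.

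For (a), suppose first that $\eta\ge1/8$. For $n\ge6$ we have $\eta'\ge10N\log2N$ and $\eta'/(3\log6N)\ge2^n/12$. By Lemma 3(a), EMP-greedy is selective on the long path. Parts (a) and (b) of that lemma give the claim.

Now suppose that $\eta<1/8$. On the short path, write the labels as $\pm1$ and the distributions as
$$
\mu_1(x)\propto e^{(\eta-a)x},\qquad\mu_2(y)\propto e^{(-\eta/2-b)y},\qquad\mu_{12}(x,y)\propto e^{4\eta xy+ax+by}.
$$
Initially $a=b=0$. Let $g(t)=\operatorname{artanh}(\tanh(4\eta)\tanh t)$, so that $|g(t)|\le4\eta|t|$. The two updates are
$$a\leftarrow(\eta-g(b))/2,\qquad b\leftarrow-\eta/4-g(a)/2.$$
They preserve $|a|,|b|\le\eta$. The field $-\eta/2-b$ is therefore always at most $-\eta/4+2\eta^2<0$. So vertex $2$ never rounds to $+$. ∎

## 6 CYCLIC MESSAGE PASSING

We now show that the cyclic bound is attained with all of its factors at once.

**Theorem 3.** *Let $\epsilon\le\epsilon_0$, $D\ge12$ and $d\ge4$. Let $s$ be sufficiently large in terms of these. There are a tight $d$-label model on a connected graph of maximum degree at most $D$, an edge order and a value of $\eta$, with $S\le s$, such that EMP-cyclic runs for at least*
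$$
c\,\frac s\epsilon\min\Big\{d,\frac D\epsilon\Big\}
$$
*sweeps. At the end of each of these sweeps, rounding is wrong at every vertex.*

For $d\ge D/\epsilon$ the bound is $c\,sD/\epsilon^2$. To attain it, a sweep must gain only $O(\epsilon^2/D)$ and still leave a violation of $\epsilon$.

We arrange this at a hub of degree about $D$. Half of its links each raise its log-odds by about $\epsilon/D$, and the other half lower them again. Each edge nearly agrees with the hub when it is visited, so little is gained. At the end of the sweep, however, the edge visited halfway through disagrees with the hub by about $\epsilon$. Two marginals that are pinned about $\epsilon$ apart keep this motion going.

We first build this orbit in a *hard model*. There, each vertex has two or three labels, and each edge has a set of *allowed* pairs that covers all labels of its endpoints. The other pairs have infinite cost and drop out of (1). All vertex entries count as allowed.

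**Lemma 4.** *Let $\epsilon\le\epsilon_0$ and $D\ge12$. There are a connected hard model of maximum degree at most $D$ with $M$ sites, an edge order, and finite values $\theta^*$ on the allowed entries, such that:*

*(a) One sweep from $\theta^*$ adds the same number $\beta>0$ to every allowed entry, and $M\beta=O(\epsilon^2/D)$.*

*(b) The message increments $\Lambda_k$ of that sweep satisfy $\sum_k\|\Lambda_k\|_\infty=O(\epsilon)$.*

*(c) At $\theta^*$, some violation is at least $2\epsilon$.*

We then follow this orbit with finite costs.

**Lemma 5.** *Fix the objects of Lemma 4 and $d\ge4$. For all sufficiently large $T$, there is a tight $d$-label model on the same graph such that, with $\eta=1$,*
$$
S\le18\,T\Big(M\beta+\frac1d\sum_k\|\Lambda_k\|_\infty\Big).
$$
*After $t$ sweeps, for every $0\le t\le T$, some violation is at least $\epsilon$ and rounding is wrong at every vertex.*

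Both lemmas are proved in Appendix B.

*Proof of Theorem 3.* The two lemmas give a model with $S\le KT(\epsilon^2/D+\epsilon/d)$ on which EMP-cyclic runs for at least $T$ sweeps. Take the largest integer $T$ for which this bound on $S$ is at most $s$. ∎

Theorem 3 needs many labels to exhibit the degree factor. The next example shows that the factor cannot be dropped from Proposition 1 even with two labels. Its proof is also in Appendix B.

**Proposition 2.** *For $D\ge5$ there is a tight binary model on the star with $D$ leaves, with $\eta=1$ and $S\le5D$, on which EMP-cyclic needs at least $D^2/160-1$ sweeps for every $\epsilon\le1/5$.*

## 7 CONCLUSION

In terms of $S$, $D$ and $\epsilon$, neither convergence bound of Lee et al. (2020a) can be improved by more than a constant. Having few labels lowers the rate to $1/\epsilon$, and that rate is optimal as well. Selecting updates by $l_1$ violation can also cost exponential time on models that the cyclic order solves quickly.

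Several questions remain open. For $d<D/\epsilon$ and large $S$, our cyclic upper and lower bounds differ by a factor of up to $D$. Theorem 3 uses a chosen edge order, and its threshold on $s$ is not explicit. We also make no claim that the values of $\eta$ and $\epsilon$ in the recovery theorem of Lee et al. are optimal.

## A Omitted Proofs from Section 5

### A.1 Proof of Lemma 2

Divide the labels into three classes: $\{+\}$, $\{-\}$ and the spare labels. Write $a\sim b$ if $a$ and $b$ are in the same class. By symmetry, every message is constant on the spare labels.

At a vertex site put $w_j(a)=\theta_i(a)$. At an edge site put $w_j(a)=-\log\sum_{b\sim a}e^{-\theta_e(a,b)}$, which has the same value from either endpoint. Let $u_j=\lambda_j$ for odd $j$ and $u_j=-\lambda_j$ for even $j$, with $u_0=u_N=0$. Then $w_j=w_j^0+u_{j-1}-u_j$, where $w^0$ is the initial value. For each label $a$, update (1) reads
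$$
u_j\leftarrow\tfrac12\big(u_{j-1}+u_{j+1}+w_j^0-w_{j+1}^0\pm\xi\big),\qquad
\xi=\log\Big(1+\frac{\sum_{b\not\sim a}e^{-\theta_e(a,b)}}{\sum_{b\sim a}e^{-\theta_e(a,b)}}\Big).
$$

Let $\bar u$ and $\bar w$ follow the same sequence of links with $\xi=0$. An update then averages $\bar w_j$ and $\bar w_{j+1}$. It follows that:

- $\bar w(-)$ is nonnegative and nonincreasing, with sum $2\eta$;
- $\bar w(+)$ is nonnegative and nondecreasing, with sum $\eta$;
- for a spare label, $\bar w_j\in[4\eta/N-\log d,\,4\eta/N]$.

In particular $|\bar u_j|\le2\eta$ for all labels. The profile is $x_j=(\bar w_j(-)-\bar w_j(+))/2$.

Put $\rho=de^{-2\eta}\le N^{-60}$. We claim that $|u_j-\bar u_j|\le\rho j(N-j)/2$ at all times. Suppose this holds before an update. Then $\|\lambda\|_\infty\le2\eta+1$, so for $b\not\sim a$,
$$
\theta_e(a,b)-\theta_e(a,a)\ge(8-\tfrac43)\eta-2(2\eta+1)\ge2\eta.
$$
Hence $\xi\le\rho$. The function $\rho j(N-j)/2$ exceeds the average of its two neighboring values by exactly $\rho/2$. So the claim survives the update.

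Consequently, the unnormalized log-weights of each marginal at site $j$ are within $\rho N^2/4+\rho\le N^{-58}$ of $-\bar w_j$. This changes the distribution by at most $4N^{-58}$ in $l_1$ distance.

Monotonicity gives
$$
j\,\bar w_j(-)\le2\eta,\qquad(N+1-j)\,\bar w_j(+)\le\eta.\tag{3}
$$
Thus $\min\{\bar w_j(+),\bar w_j(-)\}\le3\eta/N$. Under the distribution proportional to $e^{-\bar w_j}$, the spare labels therefore have total mass at most $d^2e^{-\eta/N}\le N^{-10}/256$. Removing them leaves the distribution in the lemma. The two errors together are less than $N^{-10}$. ∎

### A.2 Proof of Lemma 3

By Lemma 2,
$$
|v_j-(\tanh x_j-\tanh x_{j+1})|\le2N^{-10}.\tag{4}
$$

**(a)** We always have $x_1\ge\eta/(2N)$, so $\tanh x_1\ge0.99$. In an unresolved state $\tanh x_N<-0.76$, so vertex $n$ rounds to $-$. By (4), some link has violation at least $1.75/(N-1)-2N^{-10}\ge1/N$.

For (b)–(d) we may assume that $T$ is finite. Call $\delta=(x_j-x_{j+1})/2\ge0$ the *step* of an update at link $j$. The sum $\sum_{l>j}x_l$ starts at $-\eta/2$ and is at least $-N$ at time $T$. Only the steps at link $j$ change it. Hence
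$$
\text{the steps at each link sum to at least }\eta/2-N\ge\eta/3.\tag{5}
$$

**(b)** Put $\tau=\frac12\log6N$, so that $1-\tanh\tau<1/(3N)$. By (4), each of the first $T$ updates of a selective run satisfies
$$
\tanh x_j-\tanh x_{j+1}\ge1/(3N).\tag{6}
$$
This forces $x_{j+1}<\tau$ and $x_j>-\tau$. We claim that, up to time $T$,
$$
-\tau-\eta2^{j-N-1}\le x_j\le\tau+\eta2^{1-j}\quad\text{for all }j.\tag{7}
$$
This holds initially. An update at link $j$ lowers $x_j$. It raises $x_{j+1}$ to at most $\frac12(\tau+\eta2^{1-j}+\tau)=\tau+\eta2^{-j}$. So the upper bound is preserved, and the lower bound is preserved in the same way.

By (7), every step at link $n$ is at most $\tau+\eta2^{1-n}$. With (5), this gives
$$T\ge\frac{\eta/3}{\tau+\eta2^{1-n}}\ge\min\Big\{\frac{\eta}{6\tau},\frac{2^n}{12}\Big\}.$$

**(c)** Call link $j$ *central* if $N/4\le j\le3N/4$. For $N\ge7$ there are at least $N/3$ central links. By (5), their steps sum to at least $\eta N/9$. By (7) and the bound on $\eta$, each central step is at most $\tau+1$.

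Define $\phi$ by $\phi''=\operatorname{sech}$ and $\phi(0)=\phi'(0)=0$. Then $0\le\phi(x)\le\frac\pi2|x|$. The potential $\sum_j\phi(x_j)$ starts below $3\eta$. An update with step $\delta$ and midpoint $m$ lowers it by
$$
R=\int_{-\delta}^{\delta}(\delta-|t|)\operatorname{sech}(m+t)\,dt.
$$
Let $W$ be the maximum of $\operatorname{sech}$ on $[m-\delta,m+\delta]$. Since $\tanh'=\operatorname{sech}^2$, inequality (6) gives $2\delta W^2\ge1/(3N)$.

Restrict the integral to a subinterval of length $2\min\{\delta,1\}$ that contains the maximizer. Since $\log\operatorname{sech}$ is $1$-Lipschitz, we get $R\ge e^{-2}W\min\{\delta,1\}^2$. Therefore
$$
\frac R\delta\ge\frac{\min\{\delta^{1/2},\delta^{-3/2}\}}{19\sqrt N}.
$$

Let $A=1026^2$. For large $N$ we have $(\tau+1)^{-3/2}\ge\sqrt{A/N}$. Every central step with $\delta\ge A/N$ then satisfies $\delta\le19NR/\sqrt A$. These steps sum to at most $57\eta N/\sqrt A=\eta N/18$. The central steps smaller than $A/N$ must therefore sum to at least $\eta N/18$. This gives $T\ge\eta N^2/(18A)$.

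**(d)** By (3), both entries at a central link lie in $J=[-4\eta/N,4\eta/N]$ in every run. Now take $\phi''$ to be the indicator of $J$, again with $\phi(0)=\phi'(0)=0$. The potential starts at no more than $6\eta^2/N$ and never increases. Each central step $\delta$ lowers it by $\delta^2$. By the Cauchy–Schwarz inequality, $(\eta N/9)^2\le T\cdot6\eta^2/N$.

**(e)** Put $Q_j=\sum_{l\le j}(x_l-\eta/(2N))$, so that $Q_0=Q_N=0$. An update at link $j$ sets $Q_j$ to $(Q_{j-1}+Q_{j+1})/2$. Initially $Q_j\le\frac{\eta N}2\sin(\pi j/N)$. Each sweep multiplies this bound by $\cos(\pi/N)\le e^{-\pi^2/(2N^2)}$.

After $N^2\log N$ sweeps, $Q_{N-1}\le\eta/(4N)$. Then $x_j\ge x_N\ge\eta/(4N)>1$ for all $j$, and Lemma 2 gives the claim. ∎

## B Omitted Proofs from Section 6

### B.1 Proof of Lemma 4

To *tilt* a distribution by $f$ is to multiply it by $e^f$ and normalize. An update at $(e,i)$ tilts $\mu_i$ by some $f$ and tilts $\mu_e$ by $-f$. Up to a constant, $f$ is the unique function for which the two marginals then agree. We construct a periodic orbit by prescribing these tilts.

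**Step 1: a criterion for periodicity.** Every edge below has at least one endpoint with two labels. Each link $k$ is marked with one label $a_k$ of its vertex. An edge with links $k$ and $k'$ allows $(x,y)$ exactly when $x=a_k\Leftrightarrow y=a_{k'}$.

Orient each edge and give it a real *current* $I$. Put $f_k=-I\,\mathbf 1_{a_k}$ at its tail link and $f_k=I\,\mathbf 1_{a_k}$ at its head link. Our first requirement is:

(K) At every vertex, the sum of the $f_k$ is a constant function.

Choose a positive starting distribution at each vertex, and tilt it by the $f_k$ in sweep order. By (K), it returns to its start. Let $\ell_k$ be the log-odds of the label $a_k$ just after the tilt at $k$. Our second requirement is:

(O) On every edge, $\ell_{\rm head}=\ell_{\rm tail}-I$.

These two conditions give a periodic orbit of EMP-cyclic. For an edge $e$, let $i$ be an endpoint with the most labels. The allowed pairs of $e$ correspond bijectively to the labels of $i$. Just after link $(e,i)$, let $\mu_e$ equal $\mu_i$ under this bijection, and tilt $\mu_e$ by $-f_k$ at each of its two links $k$.

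The two tilts cancel on allowed pairs, so $\mu_e$ is periodic. After link $(e,i)$ the marginals agree by definition. After the other link, whose vertex has two labels, they agree by (O). So the prescribed tilts are exactly the EMP updates.

A *wire* of length $L$ is a directed path of $L$ edges with a common current $I$. Its inner vertices are new and have labels $\{1,2\}$, with both links marked $1$. At an inner vertex, $\ell$ drops by $I$ from the incoming link to the outgoing one, in either sweep order. The starting distributions of the inner vertices are free. So (O) can be met along a wire exactly when
$$
\ell_{\rm end}=\ell_{\rm start}-(2L-1)I.\tag{8}
$$
Unless stated otherwise, wires have length $3$ and both end links are marked $1$. Wires may be parallel or closed, and the graph is still simple. Each edge touches at most one vertex that is not an inner vertex. We may therefore prescribe the order of links at each such vertex independently.

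**Step 2: the graph.** Let $q=\lfloor D/2\rfloor\ge6$. The even integer $r$, the integer $L\ge3$ and the number $\delta\ge0$ are chosen later. Take two-label vertices $H,B_0,\dots,B_{r+1}$ and three-label vertices $Y_1,\dots,Y_{r+1}$.

Three wires with current $I_j$ leave $Y_j$. Their starting links are marked $1,2,3$ and are visited in that order. The first two wires end at $B_j$, and the third ends at $B_{j-1}$. A further wire with current $I_0$ runs from $B_0$ to itself, and its final link is marked $2$. The currents are
$$
I_{r+1}=-3\delta,\qquad I_j=\tfrac92\delta\,(-\tfrac12)^{r-j}\quad(1\le j\le r),\qquad I_0=I_1/2.
$$

For $j=1,\dots,q+6$, a wire with current $\delta$ runs from a link $\mathrm{out}_j$ to a link $\mathrm{in}_{j-6}$. The six wires with $j>q$ have length $L$. These links are placed and ordered as follows.

- The hub $H$ has the links $\mathrm{in}_1,\dots,\mathrm{in}_q,\mathrm{out}_q,\dots,\mathrm{out}_1$, in this order.
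- The first six links of $B_r$ are $\mathrm{out}_{q+6},\dots,\mathrm{out}_{q+1}$.
- The first six links of $B_{r+1}$ are $\mathrm{in}_{-5},\dots,\mathrm{in}_0$.

Condition (K) is immediate at $H$, at each $Y_j$ and at inner vertices. At the $B_j$ it follows from
$$
I_1=2I_0,\qquad2I_j+I_{j+1}=0\ \ (1\le j<r),\qquad2I_r+I_{r+1}=6\delta,\qquad2I_{r+1}=-6\delta.
$$
The hub has degree $2q\le D$. Every other vertex has degree at most $9$.

**Step 3: the pinned marginals.** Let $P_j$ be the starting probability of label $1$ at $B_j$, and let $b_j$ be its log-odds. We determine these numbers from (8), in increasing order of $j$.

On the closed wire, $\ell_{\rm start}-b_0$ and $\ell_{\rm end}+b_0$ are fixed bounded multiples of $\delta$. So (8) determines $b_0=O(\delta)$.

Suppose $b_{j-1}$ is known, and let $(y_1,y_2,y_3)$ be the starting distribution at $Y_j$. Its three links have
$$
\ell_1=\log\frac{y_1e^{-I_j}}{y_2+y_3},\qquad
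\ell_2=\log\frac{y_2e^{-I_j}}{y_1e^{-I_j}+y_3},\qquad
\ell_3=\log\frac{y_3}{y_1+y_2}.
$$
Equation (8) prescribes $\ell_1-b_j$, $\ell_2-b_j$ and $\ell_3-b_{j-1}$ as fixed bounded multiples of $\delta$. The last condition determines $y_3$. With $y_3$ fixed, $\ell_1-\ell_2$ increases strictly from $-\infty$ to $\infty$ as $y_1$ grows. So $y_1$, $y_2$ and $b_j$ are uniquely determined, and they are continuous in $\delta$.

The logistic function is Lipschitz, so $y_1$ and $y_2$ equal $P_j+O(\delta)$, and $y_3=P_{j-1}+O(\delta)$. Hence $P_j=(1-P_{j-1})/2+O(\delta)$. Together with $P_0=\frac12+O(\delta)$, this gives
$$
P_j=\tfrac13+\tfrac16(-\tfrac12)^j+O(\delta),
$$
uniformly in $j$ and $r$.

Let $g$ be the value of $b_r-b_{r+1}$ at $\delta=0$. Since $r$ is even, $g>0$ and $g=\Theta(2^{-r})$. If $r$ exceeds an absolute constant and $0\le\delta\le g$, then $b_r$ and $b_{r+1}$ are bounded and
$$
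|b_r-b_{r+1}-g|\le K_1\delta.\tag{9}
$$
The absolute constant $K_1$ does not depend on $L$. Fix $L=\max\{3,\lceil K_1\rceil\}$.

**Step 4: the hub.** Let $h$ be the starting log-odds at $H$. The prescribed orders give
$$
\ell(\mathrm{in}_j)=\begin{cases}h+j\delta,&j\ge1,\\ b_{r+1}+(j+6)\delta,&j\le0,\end{cases}
\qquad
\ell(\mathrm{out}_j)=\begin{cases}h+(j-1)\delta,&j\le q,\\ b_r-(q+7-j)\delta,&j>q.\end{cases}
$$
For the wires with $7\le j\le q$, equation (8) holds identically. For $j\le6$ it reads $h=b_{r+1}+6\delta$, which we take as the definition of $h$. For $j>q$ it then reads
$$
b_r-b_{r+1}=(q+2L+6)\delta.
$$
By (9) and the intermediate value theorem, this equation has a solution $\delta\in(0,g/q]$. By (9) again, $\delta\ge g/(q+2L+6+K_1)$. So $q\delta=\Theta(2^{-r})$, and (O) now holds on every edge.

At the start of a sweep, $H$ has log-odds $h=O(1)$. The edge at $\mathrm{in}_q$ has log-odds $h+q\delta$ or $h+(q+1)\delta$, depending on which of its links is updated last. The violation at $\mathrm{in}_q$ is therefore at least $c_12^{-r}$ for an absolute $c_1>0$.

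Let $r$ be the largest even integer with $c_12^{-r}\ge2\epsilon$. If $\epsilon_0$ is small, $r$ is large enough for (9). This gives (c). Writing $I(k)$ for the current on the edge of link $k$, we also have
$$
M=O(D+\log\tfrac1\epsilon),\qquad\sum_k|I(k)|=O(\epsilon),\qquad\sum_kI(k)^2=O(\epsilon^2/D).\tag{10}
$$

**Step 5: normalizing constants.** Write $\theta_\alpha=-\log\mu_\alpha+z_\alpha$, where $\mu$ follows the periodic orbit. Update (1) at $k=(e,i)$ has increment
$$
\Lambda_k=\tfrac12\log(\mu_{e\to i}/\mu_i)+\varphi_k,\qquad\varphi_k=(z_i-z_e)/2.
$$
The first term equals $f_k$ plus a constant, and it takes both signs. So its sup norm is at most $|I(k)|$.

The update replaces both $z_i$ and $z_e$ by $(z_i+z_e)/2+\sigma_k$, where $\sigma_k=-\log\sum_x\sqrt{\mu_i(x)\mu_{e\to i}(x)}$. Put $\psi(t)=\log\sum_x\mu_i(x)e^{tf_k(x)}$. Then $\sigma_k=\frac12(\psi(0)+\psi(2))-\psi(1)$ and $0<\psi''\le I(k)^2/4$. Hence $0<\sigma_k\le I(k)^2/8$. Let $\sigma=\sum_k\sigma_k$.

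A sweep acts on $z$ by an affine map. Its linear part is a product of orthogonal projections that average neighboring sites. Since the graph is connected, this product fixes constants and strictly contracts their orthogonal complement. So there is a starting vector $z$ to which the sweep adds a constant $\beta$. Summing over sites gives $M\beta=2\sigma$. This choice of $z$ defines $\theta^*$, and (10) gives (a).

For (b), let $\Phi=\sum_k|\varphi_k|$. The old and new values of $z$ in update $k$ lie in an interval of length $2|\varphi_k|+\sigma_k$. Successive updates at a site share a value, and the graph is connected. So all values in the sweep lie in one interval of length $R\le2\Phi+\sigma$. After a common shift, this interval is $[0,R]$.

Update $k$ changes $\sum_\alpha z_\alpha^2$ by at most $-2\varphi_k^2+4R\sigma_k$. The whole sweep does not decrease this sum, since it adds $\beta>0$ to nonnegative entries. Hence $\sum_k\varphi_k^2\le2R\sigma$. There are at most $2M$ links, so $\Phi^2\le4M\sigma(2\Phi+\sigma)$, which gives $\Phi\le9M\sigma$. By (10),
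$$
\sum_k\|\Lambda_k\|_\infty\le\sum_k|I(k)|+9M\sigma=O(\epsilon).\qquad∎
$$

### B.2 Proof of Lemma 5

In this proof, hidden constants may depend on the hard model and on $d$, but not on $T$.

**The costs.** Call the labels of the hard model *active*. Add spare labels until each vertex has $d$ labels, and name one spare label $0$. At each vertex fix a positive distribution $\pi_i$ on the spare labels whose unique mode is $0$. Declare all pairs of spare labels allowed. The pairs that are still not allowed are *forbidden*. Each of them contains an active label, so an edge has at most $6d$ of them. Extend $\Lambda_k$ by zero on the spare labels.

Define a reference state $\bar\theta^{\,t}$ on the allowed entries. On active entries it is $\theta^*+t\beta$. On spare entries it is
$$
\bar\theta^{\,t}_i(x)=2\beta T-\log\pi_i(x),\qquad\bar\theta^{\,t}_e(x,y)=2\beta T-\log\big(\pi_i(x)\pi_j(y)\big).
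$$
If forbidden pairs are ignored, a sweep takes $\bar\theta^{\,t}$ to $\bar\theta^{\,t+1}$ with increments $\Lambda$.

The allowed entries will cost $\bar\theta^{\,0}+U_0$, for a small vector $U_0$ chosen below. Every forbidden pair on $e=ij$ costs
$$
J_e=4\beta T+3T\big(\|\Lambda_{e,i}\|_\infty+\|\Lambda_{e,j}\|_\infty\big).
$$

**Following the orbit.** The true update (1) is the update over allowed pairs with an extra term $\xi(x)/2$, where
$$
\xi(x)=\log\Big(1+\frac{\sum_{y\text{ forbidden}}e^{-\theta_e(x,y)}}{\sum_{y\text{ allowed}}e^{-\theta_e(x,y)}}\Big).\tag{11}
$$
For now, treat the errors $\xi$ of a sweep as free parameters. A sweep from $\bar\theta^{\,t}+U$ then ends at $\bar\theta^{\,t+1}+G(U,\xi)$ and has increments $\Lambda+E(U,\xi)$. The maps $G$ and $E$ are smooth and vanish at the origin. They depend on neither $t$ nor $T$, because a common shift of all active entries, or of all spare entries, changes no increment.

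Let $A=\partial_UG(0,0)$. For any inputs $u_0,\dots,u_{T-1}$, the system $U_{t+1}=AU_t+u_t$ has a solution $U=\mathcal Ru$ that is linear in $u$ and satisfies
$$\max_t\|U_t\|_\infty\le T^{O(1)}\max_t\|u_t\|_\infty.$$
To obtain it, solve forward from zero at time $0$ on the invariant subspace of $A$ whose eigenvalues have modulus at most one. On the complementary invariant subspace, solve backward from zero at time $T$.

Put $\rho=e^{-\beta T}$. Let $\mathcal B$ be the box of sequences $(U_0,\dots,U_T,\xi_0,\dots,\xi_{T-1})$ in which $\|U_t\|_\infty\le\rho^{2/3}$ and all errors lie in $[0,\rho]$. For a point of $\mathcal B$, simulate each sweep $t$ separately, starting from $\bar\theta^{\,t}+U_t$ with errors $\xi_t$. Define the messages at each moment as the sum of all earlier simulated increments. Now define a continuous map $(U,\xi)\mapsto(U',\xi')$:

- $U'=\mathcal Ru$, where $u_t=G(U_t,\xi_t)-AU_t$.
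- $\xi'$ is given by (11) just before each update, using the simulated allowed entries and the forbidden entries $J_e+\lambda_{e,i}(x)+\lambda_{e,j}(y)$.

For large $T$, this map sends $\mathcal B$ into itself. First, $\|U'_t\|_\infty\le T^{O(1)}(\rho^{4/3}+\rho)\le\rho^{2/3}$. Second, $\|\lambda_k\|_\infty\le T\|\Lambda_k\|_\infty+1$, so every forbidden entry is at least $4\beta T-2$. Every allowed entry is at most $2\beta T+O(1)$. Thus $0\le\xi'\le O(e^{-2\beta T})\le\rho$.

By Brouwer's theorem the map has a fixed point. We use its $U_0$ to define the costs. At the fixed point, $U_{t+1}=G(U_t,\xi_t)$ and all errors satisfy (11). By induction over the updates, the simulation is the true run of EMP-cyclic on these costs.

After $t\le T$ sweeps, the spare and forbidden entries have relative weight $O(e^{-\beta T})$. So all distributions are within $o(1)$ of those at $\theta^*$. For large $T$, some violation is therefore at least $\epsilon$, and every vertex rounds to an active label.

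**Tightness.** For any messages $\lambda$, we have $\langle\theta,\mu\rangle=\langle C,\mu\rangle$ on the feasible set of the LP. Take $\lambda=3T\Lambda$. The allowed active entries become $3\beta T+O(1)$, and the forbidden entries are at least $4\beta T$. The spare entries keep their costs, which are within $o(1)$ of $\bar\theta^{\,0}$.

So for large $T$, every $\theta_\alpha$ has its unique minimum at the label $0$ or the pair $(0,0)$. The all-zero labeling is therefore the unique LP optimum. Every active label is wrong.

**The value of $S$.** Each $\log\sum e^{-C_\alpha}$ is $O(1)$. Since $d\ge4$,
$$
S\le O(1)+2M\beta T+\frac6d\sum_eJ_e\le O(1)+8M\beta T+\frac{18T}d\sum_k\|\Lambda_k\|_\infty.
$$
For large $T$ this is at most the stated bound. ∎

### B.3 Proof of Proposition 2

Use labels $\pm1$ and put $\omega=2\pi/(D+1)$. Give every vertex the cost $-x$. Give edge $j\in\{1,\dots,D\}$ the cost $-x_0\cos(\omega(j-D))$, where $x_0$ is the label of the center. The total field on the center is $1-\cos\omega>0$, so the model is tight. Also $S\le(D+1)(1+\log2)+D(1+\log4)\le5D$.

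Visit the edges in the order $1,\dots,D$. Each edge distribution remains a product, so updates at the leaves do not affect the marginals on the center. Write those marginals as proportional to $e^{yx_0}$. An update at the center averages two values of $y$. If $y_t$ is the result of the $t$-th such update, then
$$
y_t=\tfrac12(y_{t-1}+y_{t-D}),\qquad y_t=\cos\omega t\ \text{ for }1-D\le t\le0.
$$

Since $\cos\omega(t-D)=\cos\omega(t+1)$, the sequence $\cos\omega t$ satisfies this recurrence up to an error of at most $1-\cos\omega\le\omega^2/2$. Induction gives
$$|y_t-\cos\omega t|\le\omega^2(t+D)/(D+1).$$

After $m$ sweeps the edges hold $y_{(m-1)D+1},\dots,y_{mD}$. If $m+1\le(D+1)^2/(16\pi^2)$, each of these is within $1/4$ of its cosine. For $D\ge5$, any $D$ consecutive values of $\cos\omega t$ include one that is at least $1/2$ and one that is at most $-1/2$. So one edge has $y\ge1/4$ and another has $y\le-1/4$. One of these two edges has violation at least $\tanh(1/4)>1/5$ at the center, and the algorithm has not stopped. ∎
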